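# Efficient Generation of Weak Signals with Bounded Memory Requires Both Coherence and Parallelism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum generators of a stochastic process attain Landauer's work rate when infinitely many run in parallel. We show that this limit can be indispensable to their advantage. Take a finite-state Markov signal of variance $v$ in binary white noise, sampled at intervals $\delta\to0$, and allow a bounded number of memory bits or qubits per output tape. Counting the cost of blank tape, every classical device needs average work at least $(v/2-o(1))\,\delta\,k_BT$ per symbol, however many tapes it serves. So does every quantum device that serves a fixed number of tapes. The obvious classical generator attains this cost. Yet quasistatic quantum devices that serve sufficiently many tapes jointly, with vanishing output error, approach the strictly smaller Second Law cost. Their excess work is exponentially small in the memory per tape. For faint telegraph signals, the ratio of the two costs is arbitrarily large.

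---

This Letter determines the least work needed to generate a Markov signal buried in noise, when memory is limited and sampling is fine. Two resources are at issue: quantum coherence and parallel operation. To leading order, neither saves any work alone. Together they remove all but an arbitrarily small part of the dissipation.

The *information processing Second Law* bounds the cost of writing a process by its entropy rate [1]. A generator usually pays more, because it cannot revisit the symbols it has written. With unlimited memory, classical generators can make this excess vanish [2,3]. A quantum advantage must therefore be sought at limited memory.

Loomis and Crutchfield [4] showed that a quantum implementation of a predictive generator costs no more than the classical generator it encodes. Their work rate is attained by infinitely many copies running jointly. They pointed to three further issues: single-shot comparisons, the optimum over all generators, and the cost of blank tape. Later work covered nonpredictive generators [5] and found that exactly zero dissipation excludes memory compression [5,6]. For agents that respond to inputs, an advantage over all causal classical agents is known, again in the parallel limit [7].

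It is also known that one use of a prescribed quantum operation generally costs more than Landauer's bound [8], and that collective operations unlock work from the coherence of a given state [9,10]. Those results fix the operation or the state. They do not give the cost of a *process*, whose generator may be chosen freely.

Here we optimize over all generators. We prove two lower bounds, give a construction that evades both, and measure the separation in two examples.

**Processes and generators.** We use nats and set $k_BT=1$. The symbol $\mathrm H$ denotes Shannon or von Neumann entropy.

A *weak signal* is a family of stationary $\pm1$-valued processes, indexed by small $\delta>0$, such that
$$
\big|\mathbb E[X_k\,|\,X_1\dots X_{k-1}]\big|\le B\sqrt\delta ,\qquad
\big|\mathbb E[X_0X_k]-v\delta\big|\le Bk\delta^2 \tag{1}
$$
for all $k\ge1$, with constants $v,B>0$. This is the scaling of a signal in white noise sampled at intervals $\delta$.

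The main example is a *Markov signal*. Let $G$ be an irreducible rate matrix on $m$ states with stationary law $\pi$. Choose levels $u_s$ with $\sum_s\pi_su_s=0$ and $v=\sum_s\pi_su_s^2>0$. A hidden chain moves by $T=I+\delta G$, and in state $s$ it emits $x=\pm1$ with probability
$$
p(x|s)=\tfrac12\big(1+x\sqrt\delta\,u_s\big).
$$
Since $\mathbb E[X_0X_k]=\delta\sum_s\pi_su_s(T^ku)_s$, Eq. (1) holds.

A *quantum generator* is a finite-dimensional instrument $\{\mathcal E_x\}$ with a stationary state $\rho$. It emits $x_1\dots x_n$ with probability $\operatorname{Tr}\mathcal E_{x_n}\cdots\mathcal E_{x_1}(\rho)$. Write $S$ and $S'$ for the memory before and after a step, and $h$ for the entropy rate. The memory entropy, the parallel work rate of Ref. [4], and the Second Law cost are
$$
C_q=\mathrm H[S],\qquad W_q=\ln2-\mathrm H[X|S'],\qquad W_{\min}=\ln2-h .
$$
The term $\ln2$ pays for a blank cell. If blank tape is free, subtract it from every cost below. Differences are then unchanged, but ratios are not.

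**Physical devices.** A *device* serves $N$ tapes with one memory $S$ of dimension $d$. At each step a fixed unitary acts on $S$, on $N$ fresh maximally mixed cells $X=X^1\dots X^N$, and on a fresh auxiliary $A$. The auxiliary has a fixed initial state and any finite dimension, and it may contain a heat bath. The cells are then read in the computational basis. The memory is in a stationary state $\rho$, and nothing else is carried between steps.

The work per symbol and the memory per tape are
$$
W=\frac{\mathrm H[A']-\mathrm H[A]}{N},\qquad C=\frac{\ln d}{N}.
$$
By Landauer's principle, $NW$ is the least average work that restores the auxiliary, and it is attained quasistatically [11].

A device is *classical* if, in some basis that diagonalizes $\rho$, its step is a hidden Markov model $\Pr(z',x|z)$. It need not be predictive or treat the tapes separately. A device is *faithful* if its output over $\lceil\delta^{-2}\rceil$ steps is within total variation distance $\delta^2$ of $N$ independent copies of the process. Exact devices are faithful, so our lower bounds cover them.

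**Classical devices.** The obvious generator of a Markov signal stores $s$, updates it, and emits a symbol. One copy of a classical channel can be run arbitrarily close to its Landauer cost [2,11]. This gives $C=\ln m$ and
$$
W=\ln2-\mathrm H[X|s]=\tfrac12v\delta+O(\delta^2). \tag{2}
$$
Its dissipation, $h-\mathrm H[X|s]$, is the rate at which the output carries information about the hidden signal. The Supplementary Materials (SM) show that this is at least a fixed fraction of Eq. (2) as $\delta\to0$. Our first result says that a larger classical memory hardly helps.

**Theorem 1.** *For each weak signal there is a constant $b$ such that, for all small $\delta$, every faithful classical device with any number of tapes satisfies*
$$
W\ge\delta\left(\frac v2-b\sqrt{\frac{1+C}{\ln(1/\delta)}}\right).
$$
*This remains true with $\mathrm H[S]/N$ in place of $C$.*

To beat Eq. (2), a memory must hold part of the noise it is about to emit and release it in small increments. A classical register that does so stores information at each of about $\ln(1/\delta)$ time scales. Summing information over scales in this way is an idea from Braverman, Garg, and Woodruff's work on the coin problem [12].

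**Quantum devices.** A quantum memory can accumulate arbitrarily small increments [13,14]. One might therefore expect a few qubits to beat Eq. (2). They cannot.

**Theorem 2.** *Fix a weak signal, a number of tapes $N$, and a memory dimension $d$. Every family of faithful quantum devices of this size satisfies*
$$
\liminf_{\delta\to0}\;W/\delta\ \ge\ v/2 .
$$

The unitary, the auxiliary, and the memory state may depend on $\delta$ in any way. The obstruction is that a small device spends much less than $k_BT$ over a short time. Its outputs then carry too little coherence to read any slow observable that fails to commute with $\rho$. This argument breaks down when $N$ grows, and so does its conclusion.

**Theorem 3.** *For each $m$-state Markov signal there is a constant $b$ with the following property. For every integer $K\ge b$ and all sufficiently small $\delta$, some quantum generator produces the process exactly with*
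$$
C_q\le m\ln K+b,\qquad W_q\le W_{\min}+b\delta/K .
$$
*For each such $K$ and $\delta$ and all sufficiently large $N$, there is a faithful device whose $C$ and $W$ obey the same bounds.*

The construction stores a Bayesian estimate of the signal as a wave packet, which each symbol displaces coherently. It then reverses this machine in time, as was done for other quantum generators in Ref. [6].

Together, the theorems give the optimal cost of a Markov signal at any fixed, sufficiently large $C$, up to terms $o(\delta)$:

| | Fixed number of tapes | Sufficiently many tapes |
|---|---|---|
| Classical | $v\delta/2$ | $v\delta/2$ |
| Quantum | $v\delta/2$ | $W_{\min}+O(\delta e^{-C/m})$ |

They also show that the zero-dissipation theorems of Refs. [5,6] are not stable. Reducing the dissipation to any fixed smaller fraction takes bounded quantum memory per tape, but classical memory of order $\ln(1/\delta)$.

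**Telegraph Generator.** Let the signal flip between $\pm a$ at unit rate. The SM shows that $W_{\min}\le a^4\delta/8+O(\delta^2)$, whereas Eq. (2) is $a^2\delta/2$ to leading order. Thus, as $\delta\to0$ at bounded memory, the efficiency $W_{\min}/W$ of classical devices and of fixed-size quantum devices is at most $a^2/4$. It vanishes for faint signals. Quantum devices with many tapes reach any efficiency below $1$, with a memory per tape that does not depend on $\delta$.

**Fluorescence Generator.** Theorem 3 uses parallelism both to compress the memory and to reach the rate $W_q$. A one-qubit example isolates the second use. Fix $0<p<1/2$ and let
$$
V_x=\tfrac1{\sqrt2}\Big(|0\rangle\langle0|+\sqrt{1-\delta}\,|1\rangle\langle1|+x\sqrt\delta\,|0\rangle\langle1|\Big).
$$
Apply the instrument $\{V_x\}$. Then, with probability $\delta$, reset the qubit to the diagonal state with excitation probability $(2-\delta)p$. This models the homodyne record of a thermally excited atom. It is a weak signal with $v=2p$, and
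$$
W_q=\delta\,\frac{p^2}{1-2p}\ln\frac{1-p}{p}+O(\delta^2). \tag{3}
$$
Many copies run jointly approach Eq. (3) with one qubit per tape. Every device of fixed size pays at least $(p-o(1))\delta$, whatever generator it uses. The ratio diverges as $p\to0$.

**Closing Remarks.** For finely sampled Markov signals, the thermodynamic advantage of quantum generators holds against all classical generators of bounded memory, and it is collective. The parallel limit, which enters as a way to attain an entropy formula, is here a physical resource.

Theorem 2 has two limitations. Its proof is by compactness, so it does not say how fast $N$ must grow as $\delta\to0$. It also bounds the memory's dimension, and leaves open a single device whose dimension diverges while its entropy stays bounded. All of our results concern average work, and we have not considered finite-time costs.

## References

1. A. B. Boyd, D. Mandal, and J. P. Crutchfield, New J. Phys. **18**, 023049 (2016).
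2. A. B. Boyd, D. Mandal, and J. P. Crutchfield, Phys. Rev. X **8**, 031036 (2018); arXiv:1708.03030.
3. A. J. P. Garner, *The fundamental thermodynamic bounds on finite models*, arXiv:1912.03217.
4. S. P. Loomis and J. P. Crutchfield, *Thermal efficiency of quantum memory compression*, arXiv:1911.00998.
5. T. J. Elliott, *Memory compression and thermal efficiency of quantum implementations of non-deterministic hidden Markov models*, arXiv:2105.06285.
6. S. P. Loomis and J. P. Crutchfield, *Thermodynamically-efficient local computation and the inefficiency of quantum memory compression*, arXiv:2001.02258.
7. J. Thompson, P. M. Riechers, A. J. P. Garner, T. J. Elliott, and M. Gu, *Energetic advantages for quantum agents in online execution of complex strategies*, arXiv:2503.19896.
8. D. J. Bedingham and O. J. E. Maroney, *The thermodynamic cost of quantum operations*, arXiv:1604.03749.
9. P. Skrzypczyk, A. J. Short, and S. Popescu, *Extracting work from quantum systems*, arXiv:1302.2811.
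10. M. Lostaglio, D. Jennings, and T. Rudolph, arXiv:1405.2188.
11. D. Reeb and M. M. Wolf, New J. Phys. **16**, 103011 (2014).
12. M. Braverman, S. Garg, and D. P. Woodruff, *The coin problem with applications to data streams*, FOCS 2020.
13. S. Aaronson and A. Drucker, *Advice coins for classical and quantum computation*, arXiv:1101.5355.
14. A. J. P. Garner, Q. Liu, J. Thompson, V. Vedral, and M. Gu, New J. Phys. **19**, 103009 (2017).
15. M.-D. Choi, Illinois J. Math. **18**, 565 (1974).
16. G. E. Crooks, *Quantum operation time reversal*, Phys. Rev. A **77**, 034101 (2008).
17. L. del Rio, J. Åberg, R. Renner, O. Dahlsten, and V. Vedral, Nature **474**, 61 (2011).
18. F. Dupuis, M. Berta, J. Wullschleger, and R. Renner, *One-shot decoupling*, Commun. Math. Phys. **328**, 251 (2014).

---

# Supplementary Materials

Section A collects basic inequalities. Sections B and C prove Theorems 1 and 2. Sections D and E prove Theorem 3, and Section F contains the example calculations.

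## A. Basic Inequalities

Let $\omega_n$ be the joint state of the memory, the cells, and the auxiliaries after $n$ steps, before any cell is read. Let $\Omega_n$ be the product of $\rho$, maximally mixed cells, and $n$ copies of the state of $A'$. Unitarity gives $\mathrm H[\omega_n]=\mathrm H[S]+nN\ln2+n\mathrm H[A]$. Stationarity gives $-\operatorname{Tr}\omega_n\ln\Omega_n=\mathrm H[S]+nN\ln2+n\mathrm H[A']$. Hence, as in Refs. [8,11],
$$
D(\omega_n\|\Omega_n)=nNW. \tag{S1}
$$
Take $n=1$, discard the auxiliary, and read the cells. Data processing and subadditivity of conditional entropy give
$$
NW\ \ge\ N\ln2-\mathrm H[X|S']\ \ge\ \sum_iW^i,\qquad W^i:=\ln2-\mathrm H[X^i|S']\ge0. \tag{S2}
$$

For a $\pm1$-valued variable $x$ and a classical variable $Z$, Pinsker's inequality gives $\mathbb E\big[\mathbb E[x|Z]^2\big]\le2(\ln2-\mathrm H[x|Z])$. By Cauchy–Schwarz,
$$
\big(\mathbb E[x f(Z)]\big)^2\le2\big(\ln2-\mathrm H[x|Z]\big)\,\mathbb E f(Z)^2. \tag{S3}
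$$

Let $c^i_k$ be the lag-$k$ correlation of tape $i$ in a faithful device. With $B'=B+2$ and $\delta$ small,
$$
|c_k^i-v\delta|\le B'k\delta^2\qquad(k\ge1). \tag{S4}
$$
For $k<\lceil\delta^{-2}\rceil$ this follows from Eq. (1) and faithfulness. For larger $k$ the right side is at least $2$.

## B. Cost of Classical Devices

Let $S_0,X_1,S_1,X_2,\dots$ be the stationary evolution. Fix $0<\lambda<1/4$, and put $k_0=\lfloor1/(4\lambda)\rfloor$ and $\Gamma=\ln(1/(4\lambda))$. Below, $C$ may be any upper bound on $\mathrm H[S]/N$.

*Information across time scales.* Let $I_k^i=\ln2-\mathrm H[X_k^i|S_0S_k]$. By Eq. (S2) and data processing,
$$
\sum_iI_k^i\le NW+\mathrm I[X_k:S_0|S_k]\le NW+\mathrm I[S_0:S_{k-1}]-\mathrm I[S_0:S_k].
$$
Summing over $k$ gives
$$
\frac1N\sum_i\sum_{k\le k_0}I_k^i\le k_0W+C. \tag{S5}
$$

*One tape.* Fix $i$ and write $x_k=X^i_k$. Define the discounted forecast
$$
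g(z)=\sum_{k\ge1}(1-\lambda)^{k-1}\mathbb E[x_k|S_0=z],\qquad g_k=g(S_k).
$$
By the Markov property, $\beta:=\mathbb E[x_kg_k]=\sum_{j\ge1}(1-\lambda)^{j-1}c^i_j$. Put $D_k=\frac12\mathbb E(g_k-g_0)^2$ and $\gamma=\lambda\,\mathbb Eg_0^2-\beta$.

The forecast satisfies $g_{k-1}=\mathbb E[x_k+(1-\lambda)g_k\,|\,S_0\dots S_{k-1}]$. Multiply by $g_0$, average, and use $\mathbb E[g_0g_k]=\mathbb Eg_0^2-D_k$. With Eq. (S3) this gives
$$
\gamma+(1-\lambda)D_k-D_{k-1}=\mathbb E[x_k(g_0-g_k)]\le2\sqrt{I^i_kD_k}\le4kI^i_k+\frac{D_k}{4k}.
$$
For $k\le k_0$ we have $1-\lambda-\frac1{4k}\ge\frac k{k+1}$. Dividing by $k$,
$$
\frac\gamma k+\frac{D_k}{k+1}-\frac{D_{k-1}}k\le4I_k^i .
$$
The sum over $k\le k_0$ telescopes. Since $D_0=0$ and $\sum_{k\le k_0}1/k\ge\Gamma$, we get $\gamma\le(4/\Gamma)\sum_{k\le k_0}I_k^i$.

Equation (S3) also gives $\beta^2\le2W^i\,\mathbb Eg_0^2$. Hence $2\lambda\beta\le2W^i+\lambda^2\mathbb Eg_0^2$, which is $\lambda\beta\le2W^i+\lambda\gamma$. By Eq. (S4), $\lambda\beta\ge v\delta-B'\delta^2/\lambda$.

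*All tapes.* Average over $i$, using Eqs. (S2) and (S5) and $4\lambda k_0\le1$:
$$
\Big(2+\frac1\Gamma\Big)W\ \ge\ v\delta-\frac{B'\delta^2}\lambda-\frac{4\lambda C}\Gamma .
$$
Let $\epsilon=\sqrt{(1+C)/\ln(1/\delta)}$. If $\epsilon>1$, the theorem follows from $W\ge0$. Otherwise take $\lambda=\delta/\epsilon$. Then $\lambda\le\delta\sqrt{\ln(1/\delta)}$, so $\Gamma\ge\frac12\ln(1/\delta)$ for small $\delta$. Therefore
$$
2(1+\epsilon^2)W\ge\delta\,[\,v-(B'+8)\epsilon\,],
$$
which proves Theorem 1. ∎

## C. Cost of Quantum Devices of Fixed Size

Take a sequence of faithful devices with $\delta\to0$ and $W/\delta\to w<\infty$. We must show $v\le2w$. By Eq. (S2), each device has a tape with $W^i\le W$. Call its symbols $x_k$.

### C.1. Blocks and their limits

For $t\in\{1,\frac12,\frac13,\dots\}$, consider a block of $n=\lfloor t/\delta\rfloor$ steps. Let $Y=\sqrt\delta\sum_{k\le n}x_k$, and let $F$ be $Y$ clipped to $[-t^{1/4},t^{1/4}]$.

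For the target process, Eq. (1) and the Azuma–Hoeffding inequality give $\Pr(|Y|>y+Bt)\le2e^{-y^2/2t}$. Since $Y^2\le t^2/\delta$, passing to the faithful device changes $\mathbb E(Y-F)^2$ by at most $\delta$. So, for small $t$,
$$
\limsup_{\delta\to0}\mathbb E(Y-F)^2\le t^6. \tag{S6}
$$

We work in the Heisenberg picture and write $\langle f\rangle=\operatorname{Tr}\rho f$. For Hermitian $f$, put $\|f\|_\rho=\langle f^2\rangle^{1/2}$. Let $\mathcal T$ be the one-step map on memory observables, and let $\mathcal L=(\mathcal T-1)/\delta$. Define:

- $\mathcal T_t=\mathcal T^n$, the map of one block.
- $\mathcal M_t$, the same map with each output word weighted by its value of $F$. Thus $\langle\mathcal M_tf\rangle$ is the correlation of $F$ with $f$ measured after the block, and $g_t=\mathcal M_t(1)$ is the memory's forecast of $F$.
- $\mathcal R_\Lambda=\Lambda(\Lambda-\mathcal L)^{-1}$ for $\Lambda=1,2,\dots$. This is the average of $\mathcal T^k$ over a geometric $k\ge0$ of mean $1/(\Lambda\delta)$.

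These are countably many bounded sequences in a fixed finite dimension. Pass to a subsequence along which all of them and $\rho$ converge, and keep the same symbols for the limits. The maps $\mathcal T_t$ and $\mathcal R_\Lambda$ are unital and completely positive, and they preserve $\langle\cdot\rangle$. The maps $t^{1/4}\mathcal T_t\pm\mathcal M_t$ are positive.

It follows that the duals of all these maps preserve the set of operators supported on $\operatorname{supp}\rho$. We restrict the limits to that support. This respects compositions and leaves every expectation below unchanged, so we may assume $\rho>0$.

### C.2. Four estimates

For Hermitian $f$, let $\Delta_t(f)=2\langle f^2\rangle-\langle f\,\mathcal T_tf+(\mathcal T_tf)f\rangle$. This measures how much $f$ changes during a block.

**Lemma 1.** *In the limit, the following hold for small $t$, all Hermitian $f$, and all projectors $\Pi$ that commute with $\rho$:*

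(a) $|\langle\mathcal M_tf\rangle|\le(t\sqrt{2w}+t^3)\|f\|_\rho$.

(b) $|\langle[g_t,f]\rangle|\le4t^{1/4}\sqrt{Nwt\,\Delta_t(f)}$.

(c) $|\langle\mathcal M_t\Pi\rangle-\langle\Pi g_t\rangle|\le t^{1/4}\Delta_t(\Pi)$.

(d) $\langle\mathcal M_t\mathcal R_\Lambda g_t\rangle=vt^2+O(t^3+t^2/\Lambda)$.

*Proof.* We prove (a), (b), and (d) at finite $\delta$ and pass to the limit.

(a) The correlation of $x_k$ with $f$ after the block equals its correlation with $\mathcal T^{n-k}f$ measured just after step $k$. By Eq. (S3) and data processing, its modulus is at most $\sqrt{2W}\,\|\mathcal T^{n-k}f\|_\rho$. The Kadison–Schwarz inequality gives $\|\mathcal T^{n-k}f\|_\rho\le\|f\|_\rho$. Sum over $k$, and use Eq. (S6) to replace $Y$ by $F$.

(b) Let $U_n$ be the unitary of the block. Regard $F$ as an operator on the cells, and put $e=U_nfU_n^\dagger-f$. By stationarity, $\operatorname{Tr}\omega_ne^2=\Delta_t(f)$. Since $F$ commutes with $f$,
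$$
\langle[g_t,f]\rangle=\operatorname{Tr}\omega_n[F,U_nfU_n^\dagger]=\operatorname{Tr}\big([\omega_n,F]\,e\big).
$$
Expand $[\omega_n,F]=\sqrt{\omega_n}\,[\sqrt{\omega_n},F]+[\sqrt{\omega_n},F]\sqrt{\omega_n}$. Cauchy–Schwarz then bounds the modulus by $2\|[\sqrt{\omega_n},F]\|_2\sqrt{\Delta_t(f)}$.

The operator $F$ also commutes with $\Omega_n$, so
$$
\|[\sqrt{\omega_n},F]\|_2\le2t^{1/4}\|\sqrt{\omega_n}-\sqrt{\Omega_n}\|_2 .
$$
Finally, monotonicity of Rényi divergences and Eq. (S1) give
$$
\|\sqrt{\omega_n}-\sqrt{\Omega_n}\|_2^2\le-2\ln\operatorname{Tr}\sqrt{\omega_n}\sqrt{\Omega_n}\le D(\omega_n\|\Omega_n)=nNW\to Nwt .
$$

(c) With $\Pi^\perp=1-\Pi$, the difference equals $\langle\Pi^\perp\mathcal M_t\Pi\rangle-\langle\Pi\,\mathcal M_t\Pi^\perp\rangle$. Both $\rho\Pi$ and $\rho\Pi^\perp$ are positive. The modulus is therefore at most
$$
t^{1/4}\big(\langle\Pi^\perp\mathcal T_t\Pi\rangle+\langle\Pi\,\mathcal T_t\Pi^\perp\rangle\big)=t^{1/4}\Delta_t(\Pi).
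$$

(d) Take two blocks separated by $k$ steps, with sums $Y,Y'$ and clipped sums $F,F'$. Then $\mathbb E[FF']=\langle\mathcal M_t\mathcal T^kg_t\rangle$. By Eq. (S4), $\mathbb E[YY']=(n\delta)^2[v+O(t+k\delta)]$. By Eq. (S6), these two expectations differ by $O(t^3)$ in the limit, uniformly in $k$. Average over $k$. ∎

### C.3. The algebra of slow observables

Let $\mathcal A$ be the range of the limiting map $\mathcal R_1$. At finite $\delta$ we have $\mathcal L\mathcal R_1=\mathcal R_1-1$, and hence $\|\mathcal T^n\mathcal R_1-\mathcal R_1\|\le2n\delta$. Therefore, in the limit,
$$
\Delta_t(f)=O(t)\,\|f\|^2\qquad\text{for Hermitian }f\in\mathcal A. \tag{S7}
$$
From here on, constants may depend on the limiting objects but not on $t$.

The resolvent identity $\Lambda\mathcal R_1-\mathcal R_\Lambda=(\Lambda-1)\mathcal R_1\mathcal R_\Lambda$ survives the limit, and the two resolvents commute. So each $\mathcal R_\Lambda$ has range in $\mathcal A$. Let $\mathcal P$ be a limit point of $\mathcal R_\Lambda$ as $\Lambda\to\infty$. Dividing the identity by $\Lambda$ gives $\mathcal P\mathcal R_1=\mathcal R_1$. Thus $\mathcal P$ is a unital completely positive projection onto $\mathcal A$ that preserves $\langle\cdot\rangle$.

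For $a\in\mathcal A$, the operator $\mathcal P(a^\dagger a)-a^\dagger a$ is positive and has zero expectation. It vanishes because $\rho>0$, and the same holds with $a$ and $a^\dagger$ exchanged. By Choi's multiplicative domain theorem [15], these equalities imply
$$
\mathcal P(af)=a\,\mathcal P(f),\qquad\mathcal P(fa)=\mathcal P(f)\,a\qquad\text{for all }f. \tag{S8}
$$
In particular, $\mathcal A$ is a unital $*$-algebra.

### C.4. Proof of Theorem 2

Let $\alpha_t=\mathcal P(g_t)/t$, the slow part of the output's drift. For Hermitian $f$, Eq. (S8), Lemma 1(b), and Eq. (S7) give
$$
\langle[\alpha_t,f]\rangle=\langle[\alpha_t,\mathcal Pf]\rangle=\langle[g_t,\mathcal Pf]\rangle/t=O(t^{1/4})\|f\| .
$$
Hence $\|[\rho,\alpha_t]\|=O(t^{1/4})$. On the Hermitian part of $\mathcal A$, the fixed linear map $[\rho,\cdot\,]$ is bounded below on a complement of its kernel. So there is a Hermitian $a_t\in\mathcal A$ that commutes with $\rho$ and satisfies $\|a_t-\alpha_t\|=O(t^{1/4})$.

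The spectral projectors of $a_t$ lie in $\mathcal A$ and commute with $\rho$, and there are at most $d$ of them. Apply Lemma 1(c) and Eq. (S7) to each. Using Eq. (S8) and the equivalence of $\|\cdot\|$ and $\|\cdot\|_\rho$,
$$
\frac{\langle\mathcal M_ta_t\rangle}t=\langle a_t\alpha_t\rangle+O(t^{1/4})\|a_t\|_\rho=\|a_t\|_\rho^2+O(t^{1/4})\|a_t\|_\rho .
$$
Comparison with Lemma 1(a) gives $\|a_t\|_\rho\le\sqrt{2w}+O(t^{1/4})$. The same bound then holds for $\alpha_t$.

Finally, let $\Lambda\to\infty$ in Lemma 1(d) along the sequence that defines $\mathcal P$, and apply Lemma 1(a) once more:
$$
v+O(t)=\frac{\langle\mathcal M_t\alpha_t\rangle}t\le(\sqrt{2w}+t^2)\|\alpha_t\|_\rho\le2w+O(t^{1/4}).
$$
Letting $t\to0$ gives $v\le2w$. ∎

## D. A Nearly Reversible Quantum Generator

We first build a generator whose memory *before* a step knows little more about the next symbol than the past does. We then reverse time. The reverse of a Markov signal is the Markov signal with rates $\pi_{s'}G_{s's}/\pi_s$, and it has the same entropy rate. Applying the construction to that signal therefore gives a generator of the original one.

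Constants in this section depend only on $G$ and $u$. We take $K$ larger than such a constant, and then $\delta$ small, with $\sqrt\delta\le1/K$.

### D.1. Generators that track a belief

Let $T_x=\operatorname{diag}(p(x|\cdot))\,T$. For a probability row vector $\mu$, let $L_\mu(x_1\dots x_n)=\mu T_{x_1}\cdots T_{x_n}\mathbf 1$. Write $L_s$ when $\mu$ is concentrated at $s$. The process is $L_\pi$.

**Lemma 2.** *There is a constant $\chi$ such that, for small $\delta$, all word lengths, and all $\mu,\mu'$,*
$$
\sum L_{\mu'}^2/L_\mu\le\chi,\qquad D(L_{\mu'}\|L_\mu)\le\chi\|\mu'-\mu\|_1^2 .
$$

*Proof.* The quantity $\sum P^2/Q$ is jointly convex and obeys data processing. So it suffices to compare two starting states, and to consider the joint law of the first $n_0=\lceil1/\delta\rceil$ symbols and the hidden state that follows them.

Since $T^{n_0}\to e^G$, all entries of $T^{n_0}$ exceed some $c>0$. Given the endpoints, the symbols follow a mixture of product laws with biases $O(\sqrt\delta)$. For any two such product laws, $\sum P^2/Q\le(1+O(\delta))^{n_0}$. This gives the first bound, with $\chi=O(1/c)$.

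For the second, use $D(P\|Q)\le\sum(P-Q)^2/Q$ and
$$
(L_{\mu'}-L_\mu)^2\le\|\mu'-\mu\|_1\sum_s|\mu'_s-\mu_s|\,L_s^2 .\qquad∎
$$

Call a finite classical generator a *tracker* if its states $z$ carry probability vectors $\mu_z$ such that
$$
\sum_{z'}\Pr(z',x|z)\,\mu_{z'}=\mu_zT_x. \tag{S9}
$$
Let $\nu=\mu_ZT_X/(\mu_ZT_X\mathbf 1)$ be the exact Bayesian update.

**Lemma 3.** *From any stationary distribution, a tracker generates $L_\pi$, and*
$$
h-\mathrm H[X|Z]\le\chi\,\mathbb E\|\mu_{Z'}-\nu\|_1^2 .
$$

*Proof.* By Eq. (S9) and induction on word length, state $z$ generates $L_{\mu_z}$. The stationary mean of $\mu_Z$ is fixed by $T$, so it equals $\pi$. Next,
$$
\mathrm H[X_1\dots X_{n+1}|Z_0]-\mathrm H[X_2\dots X_{n+1}|Z_1]=\mathrm H[X_1|Z_0]+\mathrm I[Z_1:X_2\dots X_{n+1}|Z_0X_1].
$$
The last term is $\mathbb E\,D(L_{\mu_{Z_1}}\|L_\nu)$, which Lemma 2 bounds. By stationarity the left side telescopes in $n$, and its average tends to $h$. ∎

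### D.2. A tracker with one counter

Set
$$
r=K\delta,\qquad\ell=\big\lceil1/(K\sqrt\delta)\big\rceil,\qquad M=\lceil\delta^{-2}\rceil,\qquad\kappa_s=\operatorname{artanh}(\sqrt\delta\,u_s).
$$
Then $p(x|s)=e^{x\kappa_s}/(2\cosh\kappa_s)$. For integer $y$, let $\phi(y)=\max(0,1-|y|/\ell)$, and put $\zeta_s=\sum_y\phi(y)^2e^{\kappa_sy}$.

A state is a pair $z=(j,y)$. Here $j$ is one of the at most $(K+1)^{m-1}$ probability vectors with entries in $\mathbb Z/K$, and $y$ is an integer with $|y|\le M$. Define
$$
Q_j(y)=\sum_s\frac{j_se^{\kappa_sy}}{\zeta_s},\qquad\mu_z(s)=\frac{j_se^{\kappa_sy}}{\zeta_s\,Q_j(y)} .
$$
There are two kinds of move.

*Shift.* If $|y|<M$, emit $x$ and move to $(j,y+x)$ with probability
$$
a_x(z)=\frac{1-r}2\,\frac{Q_j(y+x)}{Q_j(y)} .
$$
If $|y|=M$, set $a_x(z)=0$.

*Refresh.* Let $e_x(z)=\mu_zT_x-a_x(z)\mu_{(j,y+x)}$. For $|y|<M$,
$$
e_x(z)=\mu_z\operatorname{diag}(p(x|\cdot))\,\big[T-(1-r)\operatorname{diag}(\cosh\kappa)\big].
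$$
The bracket is $rI+O(\delta)$ and has nonnegative off-diagonal entries, so $e_x(z)\ge0$ for large $K$. With probability $e_x(z)\mathbf 1$, emit $x$ and do the following.

1. Round $\beta=e_x(z)/(e_x(z)\mathbf 1)$ to a random grid vector $j'$ with mean $\beta$ and entrywise error at most $1/K$. To do so, add one uniform variable on $[0,1)$ to all partial sums of $K\beta$, round them down, and take differences divided by $K$.
2. Draw $y'$ with probability $\phi(y')^2Q_{j'}(y')$, and move to $(j',y')$.

Since $\sum_y\phi(y)^2Q_j(y)\mu_{(j,y)}=j$, the belief after a refresh has mean $\beta$. So Eq. (S9) holds.

*Refresh rate.* For $|y|<M$, the refresh probability is $1-(1-r)\sum_s\mu_z(s)\cosh\kappa_s$, which lies in $[r/2,r]$. The stationary probability that more than $M/2$ shifts have occurred since the last refresh is therefore at most
$$
(1-r/2)^{M/2}\le\delta^2. \tag{S10}
$$
Only then can $|y|$ equal $M$. Hence the stationary refresh rate is at most $2r$.

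*Tracking error.* On a shift, $\mu_{z'}(s)\propto\mu_z(s)p(x|s)\cosh\kappa_s$, so $\|\mu_{z'}-\nu\|_1=O(\delta)$. On a refresh, each of $\beta-\nu$, $j'-\beta$, and $\mu_{z'}-j'$ is $O(1/K)$. The last of these uses $|\kappa_s|\ell=O(1/K)$. Lemma 3 now gives
$$
h-\mathrm H[X|Z]=O(\delta^2+r/K^2)=O(\delta/K). \tag{S11}
$$

*Range of the counter.* We have $a_++a_-\le1-r/2$ and $|a_+-a_-|=O(\sqrt\delta)$. Stationarity gives
$$
\mathbb Ey^2\le(1-r/2)\,\mathbb Ey^2+O(\sqrt\delta)\sqrt{\mathbb Ey^2}+1+2r\ell^2 .
$$
Since $r\ell^2=O(1)$ and $\delta\le r$, it follows that
$$
r\,\mathbb Ey^2=O(1). \tag{S12}
$$

### D.3. Making the counter coherent

On the Hilbert space with orthonormal basis $|z\rangle$, define
$$
V_x=\sum_{z=(j,y)}\sqrt{a_x(z)}\,|j,y+x\rangle\langle j,y|,\qquad|\psi_j\rangle=\sum_y\phi(y)\sqrt{Q_j(y)}\,|j,y\rangle,
$$
$$
\mathcal F_x(\varrho)=V_x\varrho V_x^\dagger+\sum_{z,j'}\Pr(\text{refresh},x,j'|z)\,\langle z|\varrho|z\rangle\,|\psi_{j'}\rangle\langle\psi_{j'}| .
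$$
Shifts are injective, so the diagonal of $\varrho$ evolves exactly as the tracker does. Thus $\{\mathcal F_x\}$ is an instrument, and any stationary state $\rho$ generates $L_\pi$. The diagonal of $\rho$ obeys Eqs. (S11) and (S12).

We now bound the entropy of $\rho$. Iterating the stationarity equation writes $\rho$ as a mixture of the vectors $V_{x_n}\cdots V_{x_1}|\psi_j\rangle$. Those with $n>M/2$ have total weight at most $\delta^2$, by Eq. (S10). For the others, the factors $Q_j$ telescope, and the wave function is proportional to
$$
f(y)=\phi(y-y_0)\sqrt{Q_j(y)},\qquad y_0=x_1+\dots+x_n .
$$

Extend the counter to all of $\mathbb Z$, and let $\nabla f(y)=f(y+1)-f(y)$. The function $\ln Q_j$ has Lipschitz constant $O(\sqrt\delta)=O(1/\ell)$. So $\|f\|^2$ is of order $\ell\,Q_j(y_0)$. Also $|\nabla f|=O(1/\ell)\sqrt{Q_j(y_0)}$ at the $O(\ell)$ points where it is nonzero. Therefore $\|\nabla f\|^2=O(\ell^{-2})\|f\|^2$. For the exceptional vectors we use $\|\nabla\|\le2$ and $\ell^2\delta^2\le1$.

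Together with Eq. (S12), this shows that the operator
$$
\hat H=r\,y^2+\ell^2\,\nabla^\dagger\nabla
$$
has $\operatorname{Tr}\rho\hat H=O(1)$. The Golden–Thompson inequality gives
$$
\operatorname{Tr}e^{-\hat H}\le(K+1)^{m-1}\sum_{y\in\mathbb Z}e^{-ry^2}\int_0^1e^{-4\ell^2\sin^2(\pi\xi)}\,d\xi=O\!\left(\frac{K^{m-1}}{\ell\sqrt r}\right)=O(K^{m-1/2}).
$$
By the Gibbs variational principle,
$$
\mathrm H[\rho]\le\operatorname{Tr}\rho\hat H+\ln\operatorname{Tr}e^{-\hat H}\le m\ln K+O(1). \tag{S13}
$$

### D.4. Reversing time

Restrict to $\operatorname{supp}\rho$, which each $\mathcal F_x$ preserves. Take the standard time reversal [6,16],
$$
\mathcal E_x(\varrho)=\rho^{1/2}\,\mathcal F_x^*\big(\rho^{-1/2}\varrho\,\rho^{-1/2}\big)\,\rho^{1/2}.
$$
This is an instrument with the same stationary state $\rho$. It generates the reversed process, since $\operatorname{Tr}\mathcal E_{x_n}\cdots\mathcal E_{x_1}(\rho)=\operatorname{Tr}\mathcal F_{x_1}\cdots\mathcal F_{x_n}(\rho)$. Moreover,
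$$
\mathcal E_x(\rho)=\sum_z\Pr(x|z)\,\rho^{1/2}|z\rangle\langle z|\rho^{1/2},
$$
and $\rho^{1/2}|z\rangle$ has squared norm $\Pr(z)$. So the state of $XS'$ is obtained from the classical pair $XZ$ by preparing a state that depends only on $Z$.

Data processing gives $\mathrm H[X|S']\ge\mathrm H[X|Z]$. By Eq. (S11), $W_q\le W_{\min}+O(\delta/K)$. With Eq. (S13), this proves the first statement of Theorem 3. ∎

Reversing the classical tracker instead gives the same work bound with memory $O(\ln(1/\delta))$. The logarithm in Theorem 1 is therefore of the right order.

## E. Parallel Implementation

The next lemma puts the achievability result of Refs. [4,17], combined with Schumacher compression, into the form of a stationary device. Taking $\eta=\delta^2$ and $n=\lceil\delta^{-2}\rceil$, and enlarging $b$, completes the proof of Theorem 3.

**Lemma 4.** *Fix a quantum generator with binary output, $\eta>0$, and $n\ge1$. For all large $N$ there is a device with $C\le C_q+\eta$ and $W\le W_q+\eta$ whose output over $n$ steps is within total variation distance $\eta$ of $N$ independent copies. Its memory is a subspace of the $N$ original memories.*

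*Proof.* We may take $\eta$ small. Let $R$ purify $\rho^{\otimes N}$. Apply to each copy a Stinespring dilation of $\varrho\mapsto\sum_x\mathcal E_x(\varrho)\otimes|x\rangle\langle x|$ whose environment consists of qubits. Call the result $\Psi_{RS'XE}$. Per copy, $\mathrm H[E|R]=\mathrm H[X|S']\in[0,\ln2]$.

We use the decoupling theorem [18] in its many-copy form. It provides a factorization $E=E_1E_2$ with
$$
\ln|E_1|-\ln|E_2|=N\big(\mathrm H[X|S']-\eta/2\big)+O(1)
$$
such that $\Psi_{RE_1}$ is within trace distance $o(1)$ of $\Psi_R\otimes1/|E_1|$.

Let $\tilde S$ be a typical subspace of $\rho^{\otimes N}$ with $\ln|\tilde S|\le N(C_q+\eta)$. Projecting the input and output memories onto it changes the purified states by $o(1)$. Supply a maximally mixed auxiliary $A_1$ of dimension $|E_1|$, and regard $E_1$ as its purification. The input and output then have nearly the same marginal on $RE_1$.

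By Uhlmann's theorem, some isometry $\tilde SA_1\to\tilde SXE_2$ takes the input to within $o(1)$ of $\Psi$. The dimensions permit this because $|E_1|\le2^N|E_2|$. Consequently, one step has error at most some $\epsilon_N\to0$ on every extension of $\rho^{\otimes N}$. We take $\epsilon_N>0$ large enough to bound the compression error as well.

Move the old contents of the cells into the auxiliary, and extend the isometry to a unitary. The auxiliary starts with entropy $\ln|E_1|$ and ends in a subspace of dimension $2^N|E_2|$. So the work per symbol is at most $W_q+\eta/2+o(1)$, whatever the state of the memory.

It remains to control the stationary state. Before each step, with probability $q=\sqrt{\epsilon_N}$, swap the memory with a fresh compressed copy of $\rho^{\otimes N}$. The coin and the copy belong to the auxiliary, whose entropy rises by at most a further $q\ln|\tilde S|=o(N)$.

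The trace distance $\xi$ between the stationary state and $\rho^{\otimes N}$ then satisfies $\xi\le(1-q)\xi+2\epsilon_N$, so $\xi\le2\sqrt{\epsilon_N}$. The error over $n$ steps is at most $\xi+n(q+\epsilon_N)$, which tends to zero. ∎

## F. Example Calculations

### F.1. The gap for a general Markov signal

Let $\hat\mu$ be the posterior of the state that emits $X_0$, given $X_1\dots X_n$. Since $h=\lim_n\mathrm H[X_0|X_1\dots X_n]$,
$$
W_{\min}=\tfrac12\delta\lim_n\mathbb E(\hat\mu\cdot u)^2+O(\delta^2). \tag{S14}
$$
Let $P_s$ be the law of these symbols given that state, and let $P$ be their unconditional law. All of these laws have the form $L_\mu$. Cauchy–Schwarz and Lemma 2 give $\sum P_sP/P_{s'}\le\chi$. A second use of Cauchy–Schwarz gives $\sum P_sP_{s'}/P\ge1/\chi$, that is, $\mathbb E[\hat\mu_s\hat\mu_{s'}]\ge\pi_s\pi_{s'}/\chi$. Therefore
$$
v-\mathbb E(\hat\mu\cdot u)^2=\tfrac12\sum_{s,s'}(u_s-u_{s'})^2\,\mathbb E[\hat\mu_s\hat\mu_{s'}]\ge v/\chi .
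$$
So $W_{\min}\le(1-1/\chi)\,v\delta/2+O(\delta^2)$, strictly below Eq. (2) at leading order.

### F.2. Telegraph Generator

This process is reversible, so in Eq. (S14) we may condition on the past. Let $\varsigma$ be the posterior mean of the signal's sign. Observing a symbol changes $\varsigma$ by a centered increment of variance
$$
\frac{\delta a^2(1-\varsigma^2)^2}{1-\delta a^2\varsigma^2}\le\delta a^2 .
$$
The transition then multiplies $\varsigma$ by $1-2\delta$. Starting from $\varsigma=0$, induction gives $\mathbb E\varsigma^2\le a^2/4$. Hence $W_{\min}\le a^4\delta/8+O(\delta^2)$.

### F.3. Fluorescence Generator

Let $\sigma_1=|0\rangle\langle1|+|1\rangle\langle0|$ and $\gamma=(1-\delta)^{3/2}$. The stationary state is $\rho=\operatorname{diag}(1-p,p)$. Direct calculation gives
$$
V_x^\dagger V_x=\tfrac12\big(1+x\sqrt\delta\,\sigma_1\big),\qquad
\mathcal E_x(\rho)=\tfrac12\big(\rho+x\sqrt\delta\,p\gamma\,\sigma_1\big),\qquad
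\sum_x\mathcal E_x(\sigma_1)=\gamma\sigma_1 .
$$
Thus the conditional bias is at most $\sqrt\delta$, and $\mathbb E[X_0X_k]=2p\delta\gamma^k$. So Eq. (1) holds with $v=2p$.

The work rate is $W_q=\mathrm H[\rho]-\mathrm H[\rho+\sqrt\delta\,p\gamma\sigma_1]$. The perturbation lowers the smaller eigenvalue of $\rho$ by $\delta p^2/(1-2p)+O(\delta^2)$, which gives Eq. (3). Lemma 4 and Theorem 2 then give the stated separation.
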